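# Spurious Significance of Clustering with Non-Euclidean Multidimensional Scaling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The significance of clustering can be assessed from a dissimilarity matrix alone by applying SigClust to multidimensional scaling (MDS) coordinates. This lets the analyst choose the dissimilarity, but control of the Type I error has been established only for the Euclidean distance. We ask which other choices are valid, and give a complete answer for translation-invariant Lipschitz metrics. The Mahalanobis distances are the only ones. For every other such metric, including every norm that does not come from an inner product, there is an open set of single Gaussian distributions on which the Type I error tends to one. The failure extends to the Canberra and Bray–Curtis dissimilarities, and it can be large for high-dimension, low-sample size data. Under a sparse spiked Gaussian model, the first MDS coordinate of the Manhattan distance has a U-shaped limiting density, with a smaller cluster index than the uniform distribution.

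**KEYWORDS:** Cluster index; High-dimension low-sample size data; Mahalanobis distance; Principal coordinates; Type I error

## 1. Introduction

Clustering algorithms return groups whether or not the population contains any, so their output needs to be tested. SigClust (Liu et al. 2008) defines a cluster as a single Gaussian distribution and compares the 2-means cluster index of the data with that of simulated Gaussian samples. Huang et al. (2015) improved its covariance estimate, and Chakravarti, Balakrishnan, and Wasserman (2019) analyzed its asymptotic power.

Shen, Bhamidi, and Liu (2024) proposed running SigClust on a few MDS coordinates. Their method needs only pairwise dissimilarities, and they applied it with the Canberra and Google distances. Their result on the null distribution assumes the Euclidean distance, under which the leading coordinate of a Gaussian sample is again Gaussian. Under other dissimilarities the coordinates are nonlinear functions of the data. This need not invalidate the test, which is one-sided and is conservative for many non-Gaussian distributions. Which dissimilarities, then, never make a single Gaussian look like two clusters?

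Non-Euclidean MDS has been studied from several other directions. Adams, Blumstein, and Kassab (2019), Kroshnin, Stepanov, and Trevisan (2022), and Lim and Mémoli (2022) developed its population version, and Sonthalia et al. (2021) examined the errors caused by negative eigenvalues. Diaconis, Goel, and Holmes (2008) explained the horseshoes produced by a saturating distance. Cuadras and Fortiana (1995) and Cuadras and Cuadras (2002) studied the coordinates of a random variable under the distance $|x-y|^{1/2}$. Koren et al. (2013) found empirically that the evidence for microbiome clusters depends on the distance. The closest characterization we know is that of Fukuyama (2020, Theorem 3.5): a homogeneous, translation-invariant distance with constant local biplot axes is a generalized Euclidean distance. That result concerns whether the embedding is linear. The validity of SigClust depends on the direction of the nonlinearity, and we know of no earlier general result on it.

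We show that, among translation-invariant Lipschitz metrics, every departure from a Mahalanobis distance distorts some Gaussian in the harmful direction. No smoothness or homogeneity is assumed. We also find the limiting shape of the distortion for the Manhattan distance in high dimensions.

Section 2 describes the test and formulates the problem. Section 3 states the results, Section 4 applies them to common dissimilarities, and Section 5 gives some discussion. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Notation

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $Z$ for a standard normal variable, and $a=\mathbb E|Z|=\sqrt{2/\pi}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_p$ the $L^p$ norm. The quadratic Wasserstein distance is $W_2$. Constants $C$ may change from line to line. A *Mahalanobis distance* has the form $\{(\mathbf x-\mathbf y)^T\mathbf M(\mathbf x-\mathbf y)\}^{1/2}$ for a fixed positive definite $\mathbf M$.

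### 2.2. Multidimensional Scaling

Let $\mathbf x_1,\dots,\mathbf x_n$ be iid from a distribution $\mathbb P$ on $\mathbb R^d$. A dissimilarity $\rho$ is a symmetric, nonnegative, measurable function that vanishes on the diagonal. Put

$$\mathbf B=-\tfrac12\mathbf J\mathbf D^{(2)}\mathbf J,\qquad \mathbf D^{(2)}_{ij}=\rho(\mathbf x_i,\mathbf x_j)^2,\qquad \mathbf J=\mathbf I-\mathbf 1\mathbf 1^T/n.$$

We use classical MDS throughout. The columns of $\mathbf Y=(\mathbf y_1,\dots,\mathbf y_r)$ are the $r$ leading unit eigenvectors of $\mathbf B$, multiplied by the square roots of their eigenvalues. Columns with nonpositive eigenvalues are dropped.

For a symmetric kernel $\kappa\in L^2(\mathbb P\otimes\mathbb P)$, the *operator of* $\kappa$ is $K=-J\kappa J$ on $L^2(\mathbb P)$. Here $\kappa$ acts as an integral operator and $J$ subtracts the mean, so $\|K\|\le\|\kappa\|_2$. For $\kappa=\rho^2$, it is the population version of $2\mathbf B/n$.

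### 2.3. MDS-based SigClust

The cluster index $CI_2$ of a sample or a distribution is its optimal 2-means distortion divided by its total variance. It equals $1-2/\pi\approx0.363$ for a univariate Gaussian and $1/4$ for a uniform distribution.

The base test of Shen, Bhamidi, and Liu (2024) uses $CI_2(\mathbf Y)$. Their modified test uses the smallest index among the columns of $\mathbf Y$ and a linear discriminant projection of $\mathbf Y$. Either statistic is recomputed on $N_{sim}\ge2$ samples from $N(\mathbf 0,\widehat{\boldsymbol\Sigma}_{\mathbf Y})$, where $\widehat{\boldsymbol\Sigma}_{\mathbf Y}$ is the sample covariance of $\mathbf Y$ and $N_{sim}$ may depend on $n$. The percentile $p$-value is the fraction of simulated values below the observed one. The fitted $p$-value is the corresponding probability under a normal fit to the simulated values.

### 2.4. Problem Formulation

Let $\mathbb P$ be a single Gaussian, possibly singular. We say that the test *breaks down* at $\mathbb P$ if, for every fixed $r\ge1$, both $p$-values of both versions tend to zero in probability as $n\to\infty$. The Type I error then tends to one at every level.

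We say that $\rho$ *splits* $\mathbb P$ if the largest eigenvalue of the operator of $\rho^2$ is positive and simple, and its unit eigenfunction $f$ satisfies

$$\mathbb E|f(\mathbf x)|>a. \tag{1}$$

The left side is the ratio of mean deviation to standard deviation (Geary 1935) for the first population coordinate.

Our main result concerns the following class.

**Condition (M).** The dissimilarity $\rho$ is a translation-invariant metric on $\mathbb R^d$, and $\rho(\mathbf x,\mathbf 0)=O(\|\mathbf x\|)$ as $\mathbf x\to\mathbf 0$.

Translation invariance matches the location invariance of the null hypothesis. By the triangle inequality, (M) implies $\rho(\mathbf x,\mathbf y)\le C\|\mathbf x-\mathbf y\|$ everywhere.

## 3. Theoretical Properties

**Theorem 3.1 (Characterization of Valid Metrics).** *Let $d\ge1$ and let $\rho$ satisfy (M).*

*(a) If $\rho$ is a Mahalanobis distance, then for $r=1$, $n\ge3$, and every Gaussian with nonzero covariance, the observed and simulated cluster indices are iid.*

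*(b) Otherwise, there is a nonempty open set of positive definite matrices $\boldsymbol\Sigma$ such that, for every $\boldsymbol\mu$, $\rho$ splits $N(\boldsymbol\mu,\boldsymbol\Sigma)$ and the test breaks down at this distribution.*

**Remark 1.** Part (a) is a finite-sample form of Theorem 3.2 of Shen, Bhamidi, and Liu (2024) and follows from rotational invariance. The new statement is (b). Together they show that, under (M), the percentile test with $r=1$ and $N_{sim}\to\infty$ is asymptotically valid for all Gaussians if and only if $\rho$ is a Mahalanobis distance. No metric in this class is merely conservative.

Part (b) rests on three results. The first passes from the population to the test.

**Lemma 3.2.** *If $\rho$ splits $\mathbb P$, then the test breaks down at $\mathbb P$.*

**Proposition 3.3.** *If $\rho$ satisfies (M) and splits no Gaussian supported on a line, then $\rho$ is induced by a norm.*

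**Proposition 3.4.** *If a norm on $\mathbb R^2$ splits no Gaussian, then it is induced by an inner product.*

The two propositions reflect different mechanisms. Along a line, the triangle inequality allows long distances to shrink relative to infinitesimal ones but not to grow. At suitable scales this pulls in the tails of the leading coordinate. A norm has no such effect on lines, so we rotate a thin Gaussian through all directions in the plane. The first-order change in (1) averages to exactly zero over the directions. If it is never harmful, it must be negligible, and this forces the unit ball to be an ellipse.

The conclusion extends to dissimilarities that only resemble a norm locally.

**Corollary 3.5.** *Let $N$ be a norm on $\mathbb R^d$ that is not induced by an inner product. Suppose that, for some $\boldsymbol\mu$ and all $\mathbf x,\mathbf y$,*

$$\rho(\boldsymbol\mu+\mathbf x,\boldsymbol\mu+\mathbf y)\le C(\|\mathbf x\|+\|\mathbf y\|),\qquad \lim_{\epsilon\downarrow0}\epsilon^{-1}\rho(\boldsymbol\mu+\epsilon\mathbf x,\boldsymbol\mu+\epsilon\mathbf y)=N(\mathbf x-\mathbf y).$$

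*Then there is a positive definite $\boldsymbol\Sigma$ such that the test breaks down at the Gaussian with mean $\boldsymbol\mu$ and covariance $\epsilon^2\boldsymbol\Sigma$, for every sufficiently small $\epsilon>0$.*

These results are perturbative, and the margin in (1) may be small. We next show that it can be large under the spiked covariance model for which SigClust was designed.

**Theorem 3.6 (Manhattan Distance in High Dimensions).** *Let $\rho(\mathbf x,\mathbf y)=\sum_l|x_l-y_l|$, and let the data come from $N(\boldsymbol\mu,\mathbf v\mathbf v^T+\mathbf I_d)$, where $d,\boldsymbol\mu,\mathbf v$ depend on $n$. Let $s$ be the number of nonzero entries of $\mathbf v$, and let $V=\sum_l|v_l|$. Suppose*

$$s+\log n+\sqrt{d\log n/n}=o(V),\qquad V=o(d). \tag{2}$$

*Then the empirical distribution of the entries of $\sqrt n\,\mathbf y_1/\|\mathbf y_1\|$ converges in $W_2$, in probability, to a universal distribution $\mathbb P_*$. It has a symmetric density on a bounded interval, which increases strictly with the distance from the center and diverges at both endpoints. Moreover,*

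$$CI_2(\mathbf y_1)\xrightarrow{p}CI_2(\mathbb P_*)<1/4,$$

*and the test breaks down.*

**Remark 2.** Condition (2) holds for the covariance $\mathrm{diag}(d,1,\dots,1)$ whenever $d\ge n$. When $d\asymp n$, it holds for $\mathrm{diag}(\lambda,1,\dots,1)$ whenever $\log^2n\ll\lambda\ll n^2$.

The limit $\mathbb P_*$ is bimodal, so it is not a single cluster even under the broader unimodal definition in Shen, Bhamidi, and Liu (2024). On the same data, the Euclidean test with $r=1$ is exact.

## 4. Examples

### 4.1. Minkowski, Canberra, and Bray–Curtis Dissimilarities

For $d\ge2$, Theorem 3.1(b) covers every $\ell_p$ distance with $p\in[1,\infty]\setminus\{2\}$.

The Canberra distance $\sum_l|x_l-y_l|/(|x_l|+|y_l|)$ is bounded, and it is Lipschitz near any $\boldsymbol\mu$ with nonzero entries. There it satisfies Corollary 3.5 with $N(\mathbf x)=\sum_l|x_l|/(2|\mu_l|)$. The same holds for the Bray–Curtis dissimilarity $\sum_l|x_l-y_l|/\sum_l(|x_l|+|y_l|)$, with $N$ a multiple of the $\ell_1$ norm. Neither gives a valid test when $d\ge2$. Clusters found with these dissimilarities may well be real, but a small $p$-value alone does not establish this.

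### 4.2. Metrics without Negative Eigenvalues

The metric $\{1-\exp(-\|\mathbf x-\mathbf y\|^2/h^2)\}^{1/2}$ corresponds to Gaussian kernel principal components. It satisfies (M), so Theorem 3.1(b) applies for every fixed bandwidth $h$. Here $\mathbf B$ is always positive semidefinite. Checking for negative eigenvalues therefore does not detect the problem.

### 4.3. The Role of the Triangle Inequality

On $\mathbb R$, the dissimilarity $\rho(x,y)=(x-y)^2$ satisfies every part of (M) except the triangle inequality. For $r=1$, its $p$-values tend to one under every nonsingular Gaussian (Section A.7). Thus nonlinearity of the coordinates does not by itself cause breakdown, and the triangle inequality cannot be removed from Theorem 3.1.

## 5. Discussion

Within the class (M), a Gaussian reference in the MDS space is valid only when MDS reduces to principal component analysis after a fixed linear transformation. Under any other metric in the class, the embedding itself can create significant clusters.

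When the data matrix $\mathbf X$ is available, a standard rotation test (Langsrud 2005) restores the level. Under any Gaussian null, $\mathbf O\mathbf X$ has the same law as $\mathbf X$ for every orthogonal $\mathbf O$ fixing $\mathbf 1$. One can therefore draw such matrices uniformly and recompute the dissimilarities, the embedding, and the statistic. This remedy is unavailable when only the dissimilarities are observed.

Our breakdown results are asymptotic and do not quantify the Type I error at a given sample size. It also remains open to characterize the valid metrics without translation invariance or the Lipschitz condition, and to treat MDS based on stress minimization.

## Appendix: Proofs

### A.1. Proof of Lemma 3.2

The square root of the optimal $k$-means distortion is the $W_2$ distance to the set of distributions supported on at most $k$ points. It is therefore 1-Lipschitz in $W_2$, and $CI_2$ is $W_2$-continuous at distributions with positive variance.

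The next lemma uses the finite-rank approximation argument of Koltchinskii and Giné (2000).

**Lemma A.1.** *Let $\kappa\in L^2(\mathbb P\otimes\mathbb P)$ be symmetric and vanish on the diagonal. Suppose the largest eigenvalue of its operator is positive and simple, with unit eigenfunction $f$. Let $\mathbf p$ be a leading unit eigenvector of*

$$-n^{-1}\mathbf J\big(\kappa(\mathbf x_i,\mathbf x_j)\big)\mathbf J+\mathbf R_n,$$

*where $\mathbf R_n$ is symmetric and $\|\mathbf R_n\|=o_p(1)$. Then, for a suitable sign, the empirical distribution of $\sqrt n\,\mathbf p$ converges in $W_2$, in probability, to the law of $f(\mathbf x)$.*

*Proof.* The spectral theorem gives

$$-\kappa(\mathbf x,\mathbf y)=m(\mathbf x)+m(\mathbf y)+\sum_{j\le M}\lambda_jf_j(\mathbf x)f_j(\mathbf y)+R_M(\mathbf x,\mathbf y).$$

Here $m\in L^2$, the $f_j$ are centered and orthonormal, $f_1=f$, and $\|R_M\|_2\to0$. Double centering removes $m$.

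The off-diagonal part of $n^{-1}(R_M(\mathbf x_i,\mathbf x_j))$ has expected squared Frobenius norm at most $\|R_M\|_2^2$. Its diagonal part has operator norm $o_p(1)$, because $R_M(\mathbf x,\mathbf x)$ is integrable. The vectors $n^{-1/2}(f_j(\mathbf x_i))_i$ are asymptotically centered and orthonormal. Letting $n\to\infty$ and then $M\to\infty$, the spectral gap gives $n^{-1}\sum_i\{\sqrt n\,p_i-f(\mathbf x_i)\}^2\to0$ in probability, for a suitable sign. ∎

**Lemma A.2.** *If, for some $\eta>0$, $CI_2(\mathbf y_1)\le1-a^2-\eta$ with probability tending to one, then the test breaks down.*

*Proof.* The matrix $\widehat{\boldsymbol\Sigma}_{\mathbf Y}$ is diagonal. Scale it to have trace one, and let $w\ge1/r$ be its largest entry. The optimal partition of $\mathbf y_1$ shows that the base statistic is at most $1-a^2w-\eta/r$. The modified statistic is at most $1-a^2-\eta$.

The population index of $N(\mathbf 0,\widehat{\boldsymbol\Sigma}_{\mathbf Y})$ is $1-a^2w$ (Flury 1990; Huang et al. 2015). A simulated sample is $\mathbf G\widehat{\boldsymbol\Sigma}_{\mathbf Y}^{1/2}$, where $\mathbf G$ is a standard Gaussian matrix whose empirical row distribution converges in $W_2$. Hence its index is $1-a^2w+o_p(1)$, uniformly in $\widehat{\boldsymbol\Sigma}_{\mathbf Y}$. Likewise, its one-dimensional projections have index $1-a^2+o_p(1)$, uniformly in the direction.

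All indices lie in $[0,1]$. The mean squared deviation of the $N_{sim}$ simulated statistics from these values therefore tends to zero in probability. The observed statistic lies below them by at least $\eta/r$, so both $p$-values tend to zero. ∎

For a centered $f$ with unit variance, the centers $\pm\mathbb E|f|$ give

$$CI_2(f(\mathbf x))\le1-(\mathbb E|f|)^2. \tag{3}$$

Lemma 3.2 follows from (1), (3), and the two lemmas. ∎

### A.2. A Perturbation Inequality

Let $\boldsymbol\xi,\boldsymbol\xi'$ be independent standard Gaussian vectors, and put $\boldsymbol\zeta=(\boldsymbol\xi-\boldsymbol\xi')/\sqrt2$. For a translation-invariant $\rho$, the Gaussian $\mathbf A\boldsymbol\xi/\sqrt2$ has kernel $\kappa(\boldsymbol\zeta)=\rho(\mathbf A\boldsymbol\zeta,\mathbf 0)^2$. We let its operator act on functions of $\boldsymbol\xi$, which at most adds zero eigenvalues. Multiplying $\kappa$ by a positive constant does not affect splitting. For a unit vector $\mathbf u$, the operator of $(\mathbf u^T\boldsymbol\zeta)^2$ is the orthogonal projection onto $\ell=\mathbf u^T\boldsymbol\xi$.

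Define

$$\beta(t)=\frac{2\Phi(t)-1}{\sqrt2}-\frac{at}2,\qquad b(t)=t\beta(t)-\beta'(t).$$

The function $\beta$ is odd and strictly concave on $(0,\infty)$, with $\beta'(0)>0$ and $\beta(t)\to-\infty$ as $t\to\infty$. So it changes sign exactly once on $(0,\infty)$, and $b(0)\ne0$. For standard normal $T$, Gaussian integration by parts gives

$$\mathbb E[F(T)b(T)]=\mathbb E[F'(T)\beta(T)],\qquad \mathbb E[T\beta(T)]=\sqrt2\,\mathbb E\phi(T)-a/2=0. \tag{4}$$

In particular, $\mathbb Eb(T)=\mathbb E[T^2b(T)]=0$. Therefore

$$\mathbb E[F(\boldsymbol\zeta)b(\mathbf u^T\boldsymbol\zeta)]=0\quad\text{for every quadratic form }F\text{ and unit vector }\mathbf u. \tag{5}$$

**Lemma A.3.** *Let $\kappa=c(\mathbf u^T\boldsymbol\zeta)^2+\kappa_1$ with $c>0$, and suppose the operator $E$ of $\kappa_1$ satisfies $\|E\|\le c/4$. If the Gaussian is not split, then*

$$\mathbb E[\kappa(\boldsymbol\zeta)b(\mathbf u^T\boldsymbol\zeta)]\le9c^{-1}\|E\|\,\|E\ell\|_2.$$

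*Proof.* Take $c=1$. The largest eigenvalue $\lambda$ of $K$ is simple, and $|\lambda-1|\le\|E\|$. Write its unit eigenfunction as $f=\alpha\ell+h$, with $\alpha\ge0$ and $h\perp\ell$. If $\Pi$ projects onto $\ell^\perp$, then $\lambda h=\alpha\Pi E\ell+\Pi Eh$. This gives $\|h\|_2\le2\|E\ell\|_2$ and $1-\alpha\le4\|E\ell\|_2^2$. Consequently

$$\|h-\Pi E\ell\|_2=\|(1-\lambda)h+(\alpha-1)\Pi E\ell+\Pi Eh\|_2\le5\|E\|\,\|E\ell\|_2.$$

The function $s=\operatorname{sgn}\ell-a\ell$ is centered and orthogonal to $\ell$, with $\|s\|_2\le1$. Since (1) fails,

$$a\ge\mathbb E|f|\ge\langle f,\operatorname{sgn}\ell\rangle=a\alpha+\langle h,s\rangle\ge a+\langle K\ell,s\rangle-9\|E\|\,\|E\ell\|_2.$$

Finally, $\langle K\ell,s\rangle=-\mathbb E[\kappa(\boldsymbol\zeta)\ell(\boldsymbol\xi')s(\boldsymbol\xi)]$. The variable $U=\mathbf u^T(\boldsymbol\xi+\boldsymbol\xi')/\sqrt2$ is standard normal and independent of $\boldsymbol\zeta$. With $t=\mathbf u^T\boldsymbol\zeta$,

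$$-\mathbb E[\ell(\boldsymbol\xi')s(\boldsymbol\xi)\mid\boldsymbol\zeta]=-\mathbb E_U\frac{(U-t)\operatorname{sgn}(U+t)}{\sqrt2}+\frac{a(1-t^2)}2=b(t).\qquad∎$$

### A.3. Proof of Proposition 3.3

Fix $\mathbf v\ne\mathbf 0$ and put $\psi(t)=\rho(t\mathbf v,\mathbf 0)$. Rescale $\mathbf v$ so that $\sup_{t>0}\psi(t)/t=1$. Then $\psi$ is even, subadditive, and 1-Lipschitz. It suffices to show that $\psi(t)=|t|$, since $\rho(\cdot,\mathbf 0)$ is then homogeneous on every line.

For $t>0$, define

$$q(t)=1-\frac{\psi(t)}t\in[0,1],\qquad Q(t)=\frac2{t^2}\int_0^txq(x)\,dx.$$

Subadditivity gives $\psi(t_0)\le t_0\psi(t)/t+t$ for all $t_0,t>0$, so $q(0+)=Q(0+)=0$. It also gives $tq(t)\ge xq(x)+(t-x)q(t-x)$ for $0<x<t$. Integrating over $x$ yields $q\ge Q$. Since $tQ'=2(q-Q)$, the function $Q$ is nondecreasing.

Suppose $q\not\equiv0$. Then

$$M(\sigma)=\mathbb E\big[Q(\sigma|T|)\mathbf 1\{|T|\ge1\}\big]$$

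is positive for every $\sigma>0$ and tends to zero as $\sigma\downarrow0$. Also $Q(\sigma)\le CM(\sigma)$. We apply Lemma A.3 to the kernels $\kappa_\sigma(T)=\psi(\sigma T)^2/\sigma^2$ and integrate over the scale. Write $L(\sigma)=\mathbb E[\kappa_\sigma(T)b(T)]$.

*Step 1: the integrated first-order term is positive.* Put

$$\chi(t)=1-\frac{\psi(t)\psi'(t)}t,\qquad\Omega(t)=4\int_0^tx\beta(x)\phi(x)\,dx.$$

Then $q\le\chi\le2$ almost everywhere. By (4) and the single sign change of $\beta$, we have $\Omega>0$ on $(0,\infty)$. Moreover, $\Omega(t)=O(t^3)$ at zero and $\Omega(t)\sim2at\phi(t)$ at infinity. Again by (4),

$$L(\sigma)=-\int_0^\infty\chi(\sigma t)\Omega'(t)\,dt=\sigma\delta'(\sigma),\qquad\text{where}\quad\delta(\sigma)=\int_0^\infty\chi(x)\,\Omega(x/\sigma)\frac{dx}x.$$

For each fixed $R$, we have $\int_0^R2t\chi(\sigma t)\,dt=R^2-\kappa_\sigma(R)\to0$ as $\sigma\downarrow0$. Since $0\le\chi\le2$, it follows that $\delta(0+)=0$. Using $\chi\ge Q$ and $\Omega(t)/t\ge\phi(t)/C$ for $t\ge1$, we obtain

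$$\int_{0+}^\sigma L(\tau)\frac{d\tau}\tau=\delta(\sigma)\ge M(\sigma)/C. \tag{6}$$

*Step 2: the deviation from a quadratic kernel is integrable over scales.* Put

$$\Delta_\tau=|q(\tau|T|)-Q(\tau)|,\qquad e(\tau)=\mathbb E[T^2\Delta_\tau],\qquad\gamma=29/30.$$

For $0\le F\le1$, fixed $j\ge0$, and $w\in\{1,T^2\}$, Hölder's inequality gives

$$\mathbb E[|T|^jwF]\le C(\mathbb E[wF])^\gamma. \tag{7}$$

We have $\Delta_\tau\le(q-Q)(\tau|T|)+|Q(\tau|T|)-Q(\tau)|$. The identity $tQ'=2(q-Q)$ and the monotonicity of $Q$ give

$$\int_0^\sigma\Delta_\tau\frac{d\tau}\tau\le\tfrac12Q(\sigma|T|)+\big|\log|T|\big|\,Q\big(\sigma\max\{|T|,1\}\big).$$

Next, $\frac d{dt}\{t^2Q(\tau t)\}=2tq(\tau t)$. Integration by parts shows that, for $\tau\le\sigma$,

$$e(\tau)-Q(\tau)\le\mathbb E[T^2q(\tau|T|)]=\int_0^\infty t^2(t^2-1)Q(\tau t)\phi(t)\,dt\le\int_1^\infty t^4Q(\sigma t)\phi(t)\,dt.$$

Applying (7) to the last two displays,

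$$\int_0^\sigma e(\tau)\frac{d\tau}\tau+\sup_{\tau\le\sigma}e(\tau)\le CM(\sigma)^\gamma. \tag{8}$$

*Step 3: the remainder is of higher order.* Write $\kappa_\tau=cT^2+\kappa_1$ with $c=\{1-Q(\tau)\}^2$. Then $|\kappa_1|\le2T^2\Delta_\tau$, so (7) gives $\|E\|\le\|\kappa_1\|_2\le Ce(\tau)^{\gamma/2}$.

For $E\ell$ we use the hypercontractive inequality of Nelson (1973): if $\xi,T$ are jointly Gaussian standard normal variables with correlation $\varrho$, then $\|\mathbb E[F(T)\mid\xi]\|_2\le\|F(T)\|_{1+\varrho^2}$. Here $\varrho^2=1/2$. The conditional Hölder inequality then gives

$$\|E\ell\|_2\le\|\mathbb E[\kappa_1\xi'\mid\xi]\|_2\le\|\xi'\|_8\,\big\|\mathbb E[|\kappa_1|^{8/7}\mid\xi]\big\|_2^{7/8}\le C\|\kappa_1\|_{12/7}\le Ce(\tau)^{7\gamma/12}.$$

By (8), Lemma A.3 applies for all small $\tau$, and it yields $L(\tau)\le Ce(\tau)^{13\gamma/12}$. This exponent exceeds one. Combining with (6) and (8), we get

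$$M(\sigma)\le CM(\sigma)^{13\gamma^2/12}$$

for all small $\sigma$. But $13\gamma^2/12=10933/10800>1$ and $0<M(\sigma)\to0$, a contradiction. ∎

### A.4. Proof of Proposition 3.4

Let $N$ be the norm. Put $h(\theta)=N(\cos\theta,\sin\theta)$ and $H=h^2$, regarded as functions on $\mathbb R/\pi\mathbb Z$. The function $h$ is positive and Lipschitz, and by convexity $h''+h$ is a finite nonnegative measure. Hence $\nu=H''+4H$ is a finite signed measure. We show that the Fourier coefficients $\widehat H(k)$, taken with respect to $e^{2ik\theta}$, vanish for $|k|\ge2$. This says exactly that $N^2$ is a quadratic form.

Let $\boldsymbol\zeta=(T,S)$ and $0<\epsilon\le1$. Write $(T,\epsilon S)=\pm R(\cos\omega,\sin\omega)$, with $R>0$ and $|\omega|<\pi/2$. Taking $\mathbf A$ to be $\mathrm{diag}(1,\epsilon)$ followed by rotation through $\theta$ gives the kernel $\kappa=R^2H(\theta+\omega)$. Put $L_\epsilon(\theta)=\mathbb E[\kappa\,b(T)]$.

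*Step 1: approximation by a quadratic form.* If $\theta$ is not an atom of $\nu$, variation of constants gives

$$\kappa=H(\theta)(T^2-\epsilon^2S^2)+\epsilon H'(\theta)TS+G,\qquad G=\frac{R^2}2\int_0^\omega\sin\{2(\omega-\tau)\}\,\nu(\theta+d\tau). \tag{9}$$

Let $g(\theta)=\|G\|_2$, and let $g_*(\theta)\le g(\theta)$ be the $L^2$ distance from $\kappa$ to the quadratic forms in $\boldsymbol\zeta$. By Minkowski's inequality,

$$g(\theta)\le\int_{-\pi/2}^{\pi/2}w_\epsilon(\tau)\,|\nu|(\theta+d\tau),\qquad w_\epsilon(\tau)=\big\|R^2\omega\mathbf 1\{|\omega|\ge|\tau|\}\big\|_2.$$

We have $R|\omega|\le\pi\epsilon|S|/2$. On $\{|\omega|\ge|\tau|\}$, it follows that $|T|\le R\le\pi\epsilon|S|/(2|\tau|)$. Since $T$ has a bounded density,

$$w_\epsilon(\tau)\le C\epsilon\min\{1,(\epsilon/|\tau|)^{3/2}\},\qquad\int w_\epsilon\le C\epsilon^2.$$

Thus, with absolute constants,

$$\sup g\le C\epsilon\|\nu\|_{TV},\qquad\int g\le C\epsilon^2\|\nu\|_{TV},\qquad\int g^2\le C\epsilon^4\|\nu\|_{L^2}^2. \tag{10}$$

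The last bound is Young's convolution inequality and applies when $\nu$ has a square-integrable density.

*Step 2: the absence of splitting bounds $L_\epsilon$.* Evaluating $h,h'$ at $\theta$, we can rewrite (9) as

$$\kappa=(hT+\epsilon h'S)^2-\epsilon^2(h^2+h'^2)S^2+G.$$

Take $c=h^2+\epsilon^2h'^2$ and $\mathbf u=(h,\epsilon h')/\sqrt c$. Then $\|E\|\le C(\epsilon^2+g)\le C\epsilon$, uniformly in $\theta$. For small $\epsilon$, Lemma A.3 gives

$$\mathbb E[\kappa\,b(\mathbf u^T\boldsymbol\zeta)]\le C(\epsilon^4+g^2).$$

Since $|b'(t)|\le C(1+|t|)$, we have $\|b(\mathbf u^T\boldsymbol\zeta)-b(T)\|_2\le C\epsilon$. By (5), this difference is orthogonal to all quadratic forms. Hence $L_\epsilon\le C(\epsilon^4+g^2+\epsilon g_*)$.

On the other hand, (5) gives $\int L_\epsilon=\mathbb E[R^2b(T)]\int H=0$. The positive and negative parts of $L_\epsilon$ therefore have equal integrals, and

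$$\int|L_\epsilon|\le CI(\epsilon),\qquad I(\epsilon)=\epsilon^4+\int g^2+\epsilon\int g_*. \tag{11}$$

*Step 3: the Fourier multipliers.* By the symmetry $S\mapsto-S$,

$$\widehat L_\epsilon(k)=m_k(\epsilon)\widehat H(k),\qquad m_k(\epsilon)=\mathbb E[R^2\cos(2k\omega)b(T)].$$

Fix $k\ge2$ and put $y=\epsilon S$. Then

$$R^2e^{2ik\omega}=y^2F_k(T/y),\qquad F_k(x)=\frac{(x+i)^{k+1}}{(x-i)^{k-1}}.$$

The real part of $F_k$ is even on $\mathbb R$. It therefore equals $x^2+c_k+r_k(x)$, where $c_k$ is a constant and $r_k$ is a bounded rational function of order $x^{-2}$ at infinity. The residue of $F_k$ at $i$ is $-8i\binom{k+1}3$, and the partial fractions of higher order integrate to zero. Hence $\int r_k=8\pi\binom{k+1}3$. By (5) and dominated convergence,

$$\frac{m_k(\epsilon)}{\epsilon^3}=\mathbb E\left[|S|^3\int r_k(x)\,(b\phi)(\epsilon|S|x)\,dx\right]\longrightarrow8\pi\binom{k+1}3b(0)\phi(0)\,\mathbb E|S|^3.$$

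Since $b(0)\ne0$, (11) implies

$$|\widehat H(k)|\le Ck^{-3}\limsup_{\epsilon\downarrow0}\epsilon^{-3}I(\epsilon),\qquad k\ge2, \tag{12}$$

with $C$ independent of $k$.

*Step 4: applying (12) twice.* The first two bounds in (10) give $I(\epsilon)=O(\epsilon^3)$. So $\widehat H(k)=O(|k|^{-3})$, and $\widehat\nu(k)=4(1-k^2)\widehat H(k)$ is square summable. Thus $\nu\in L^2$, and (10) improves to $\int g^2=O(\epsilon^4)$.

It remains to show that $\int g_*=o(\epsilon^2)$. Let $H_M$ and $\nu_M$ be the Fourier partial sums of $H$ and $\nu$. Formula (9) is linear in $H$, so, displaying the dependence on $H$ in brackets,

$$g_*[H]\le g[H-H_M]+g_*[H_M].$$

By (10), the first term has integral at most $C\epsilon^2\|\nu-\nu_M\|_{L^1}$. For the second, match $H_M(\theta+\omega)$ to second order at $\omega=0$ by a combination of $1$, $\cos2\omega$, and $\sin2\omega$. This gives, uniformly in $\theta$,

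$$g_*[H_M]\le C_M\|R^2\omega^3\|_2\le C_M\epsilon^2\|S^2\omega\|_2=o(\epsilon^2),$$

because $\omega$ is bounded and tends to zero almost surely. Letting $\epsilon\downarrow0$ and then $M\to\infty$ proves the claim.

Therefore $I(\epsilon)=o(\epsilon^3)$. By (12) and the fact that $H$ is real, $\widehat H(k)=0$ for $|k|\ge2$. ∎

### A.5. Proofs of Theorem 3.1 and Corollary 3.5

In part (a), $\mathbf B=\mathbf J\mathbf X\mathbf M\mathbf X^T\mathbf J$. Its law is invariant under conjugation by orthogonal matrices fixing $\mathbf 1$, and its largest eigenvalue is almost surely simple. So $\mathbf y_1/\|\mathbf y_1\|$ is, up to sign, uniform on the unit sphere of $\mathbf 1^\perp$. Each centered and normalized simulated sample has this same law, independently of the data. The claim follows because $CI_2$ is invariant under changes of location and scale.

For part (b), suppose that $\rho$ splits no Gaussian, singular or not. By Proposition 3.3, it is induced by a norm. By Proposition 3.4, this norm satisfies the parallelogram law on every plane, so it comes from an inner product (Jordan and von Neumann 1935). Hence a metric that satisfies (M) and is not a Mahalanobis distance splits some Gaussian.

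The kernel $\rho((2\boldsymbol\Sigma)^{1/2}\boldsymbol\zeta,\mathbf 0)^2$ does not involve $\boldsymbol\mu$ and is $L^2$-continuous in $\boldsymbol\Sigma$. A simple positive leading eigenvalue and its eigenfunction vary continuously with the kernel, and (1) is strict. The split covariances therefore form a nonempty, relatively open subset of the positive semidefinite cone. This subset contains an open set of positive definite matrices, and Lemma 3.2 completes the proof.

For the corollary, choose a positive definite $\boldsymbol\Sigma$ whose Gaussian is split by the norm. Under that centered Gaussian, dominated convergence shows that $\epsilon^{-2}\rho(\boldsymbol\mu+\epsilon\mathbf x,\boldsymbol\mu+\epsilon\mathbf y)^2$ tends to $N(\mathbf x-\mathbf y)^2$ in $L^2$. The same continuity argument applies. ∎

### A.6. Proof of Theorem 3.6

The limit is determined by the kernel $|z-z'|$. Its representation through indicator functions, used below, goes back to Cuadras and Fortiana (1995).

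**Lemma A.4.** *Under $N(0,1)$, the operator of $|z-z'|$ has a positive and simple largest eigenvalue. If $f$ is its unit eigenfunction, then the law $\mathbb P_*$ of $f(Z)$ has the shape stated in Theorem 3.6, and $(\mathbb E|f(Z)|)^2>3/4$.*

*Proof.* Define $A:L^2(\phi)\to L^2(dx)$ by $(Af)(x)=\mathrm{Cov}(f(Z),\mathbf 1\{Z>x\})$. Since

$$|z-z'|=\int(\mathbf 1\{z>x\}-\mathbf 1\{z'>x\})^2dx,$$

we have $K=2A^*A$. The compact operator $AA^*$ has the strictly positive kernel $\Phi(\min\{x,y\})-\Phi(x)\Phi(y)$. By the Perron–Frobenius theorem for positive kernels, its largest eigenvalue is simple and has a strictly positive eigenfunction. This eigenfunction is even by symmetry.

Thus the largest eigenvalue $\lambda$ of $K$ is simple, and we may take $Af>0$. With $\theta=2/\lambda$, differentiating $f=\theta A^*Af$ gives

$$f'(x)=\theta\int_x^\infty f\phi>0,\qquad f''=-\theta\phi f.$$

The function $f$ is centered with an even derivative, so it is odd. The Cauchy–Schwarz inequality gives $f'\le\theta(1-\Phi)^{1/2}$, so $f$ is bounded. It follows that $f'(x)/\phi(x)\le C/x$ for $x>0$.

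Now $(f'/\phi)'=w/\phi$, where $w=f''+xf'$. The differential equation gives $w'=(1-\theta\phi)f'$, and $w(0)=w(\infty)=0$. Since $1-\theta\phi$ increases strictly on $(0,\infty)$, the derivative $w'$ is first negative and then positive. Hence $w<0$ on $(0,\infty)$. The density of $f(Z)$ at $f(x)$ is $\phi(x)/f'(x)$, which therefore increases strictly to infinity with $|x|$.

Finally, $U=|f(Z)|/\sup|f|$ has a strictly increasing density on $(0,1)$. The polynomial $(1-u)(1-3u)$ integrates to zero there and changes sign once, from positive to negative. So $\mathbb E[(1-U)(1-3U)]<0$, and

$$3\,\mathbb EU^2<4\,\mathbb EU-1\le4(\mathbb EU)^2.\qquad∎$$

To prove the theorem, write $\mathbf x_i=\boldsymbol\mu+z_i\mathbf v+\mathbf e_i$, with independent standard Gaussian $z_i$ and $\mathbf e_i$. Let $\mathcal S$ be the support of $\mathbf v$, and put $m=2(d-s)/\sqrt\pi\asymp d$. For $i\ne j$,

$$\rho(\mathbf x_i,\mathbf x_j)=m+\Gamma_{ij},\qquad\Gamma_{ij}=V|z_i-z_j|+U_{ij}+\sum_{l\notin\mathcal S}W^{(l)}_{ij},$$

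where

$$|U_{ij}|\le\sum_{l\in\mathcal S}|e_{il}-e_{jl}|,\qquad W^{(l)}_{ij}=|e_{il}-e_{jl}|-2/\sqrt\pi.$$

Set the diagonals of these matrices to zero, and put $\mathbf S_l=\mathbf J\mathbf W^{(l)}\mathbf J$. With $\boldsymbol\Gamma^{(2)}$ denoting the entrywise square,

$$\frac{\mathbf B-\frac12m^2\mathbf J}{nmV}=-\frac1n\mathbf J(|z_i-z_j|)\mathbf J-\frac{\mathbf J\mathbf U\mathbf J}{nV}-\frac{\sum_l\mathbf S_l}{nV}-\frac{\mathbf J\boldsymbol\Gamma^{(2)}\mathbf J}{2nmV}. \tag{13}$$

We have $\mathbb EU_{ij}^2\le Cs^2$ and $\mathbb E\Gamma_{ij}^4\le C(V^4+d^2)$. The second and fourth terms on the right therefore have Frobenius norms $O_p(s/V)$ and $O_p(V/d+1/V)$.

For the third term we use the following bound of Tropp (2016). For independent, centered, symmetric $n\times n$ random matrices,

$$\Big(\mathbb E\Big\|\sum_l\mathbf S_l\Big\|^2\Big)^{1/2}\le C\sqrt{\log n}\,\Big\|\sum_l\mathbb E\mathbf S_l^2\Big\|^{1/2}+C\log n\,\Big(\mathbb E\max_l\|\mathbf S_l\|^2\Big)^{1/2}.$$

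By exchangeability, $\mathbb E\mathbf S_l^2$ is a multiple of $\mathbf J$. Its trace is at most $Cn^2$, so its norm is at most $Cn$. Also $\|\mathbf S_l\|^2\le Cn(n+\sum_ie_{il}^2)$, and the usual bound for a maximum of chi-squared variables gives $\mathbb E\max_l\|\mathbf S_l\|^2\le Cn(n+\log d)$. Using $\log d\le\log n+d/n$, we obtain

$$n^{-1}\Big\|\sum_l\mathbf S_l\Big\|=O_p\Big(\sqrt{d\log n/n}+\log n\Big).$$

By (2), the last three terms of (13) are $o_p(1)$ in operator norm. The largest eigenvalue of (13) is thus positive with probability tending to one, and its eigenvector lies in $\mathbf 1^\perp$. Adding a positive multiple of $\mathbf J$ leaves this leading eigenvector unchanged, so it is $\pm\mathbf y_1/\|\mathbf y_1\|$.

Lemmas A.1 and A.4 give the convergence to $\mathbb P_*$. Inequality (3) gives $CI_2(\mathbb P_*)<1/4<1-a^2$, and Lemma A.2 gives the breakdown. ∎

### A.7. Proof for Section 4.3

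By invariance, take $\mathbb P=N(0,1)$. Put $H_2=z^2-1$ and $H_3=z^3-3z$. For the kernel $(z-z')^4$, the operator $K/2$ acts by

$$z\mapsto12z+2H_3,\qquad H_3\mapsto12z,\qquad H_2\mapsto-6H_2,$$

and it annihilates the other Hermite polynomials. Its leading eigenfunction is proportional to $f=z+cH_3$, where $c=2/(6+\sqrt{60})<0.15$.

This function is increasing and has variance greater than one. An optimal 2-means partition is therefore given by a threshold $t$ on $Z$, and it explains a fraction of the variance at most

$$\frac{\phi(t)^2\{1+c(t^2-1)\}^2}{\Phi(t)\{1-\Phi(t)\}}\le\frac2\pi\,e^{-(1-2/\pi)t^2+2c(t^2-1)}\le\frac2\pi\,e^{-2c}.$$

Here we used $4\Phi(t)\{1-\Phi(t)\}\ge e^{-2t^2/\pi}$ (Pólya 1949) and $2c<1-2/\pi$. By Lemma A.1, the observed index converges to a limit above $1-2/\pi$. The simulated indices converge to $1-2/\pi$ as in Lemma A.2, so both $p$-values tend to one. ∎
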